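# Identification of SVARs with Mean Independent Shocks: A Short Proof and Two Exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study corrects the identification result of Keweloh (2023) for structural vector autoregressions with mean independent shocks and gives it a short, self-contained proof. The statement on skewed shocks holds as given. The statements on unskewed shocks are false as given. Under the original hypotheses, the result fails in exactly two configurations of fourth moments and holds in every other case. The proof rests on two scalar identities and uses no outside result.

## 1 Introduction

Covariances determine the shocks of a structural vector autoregression (SVAR) only up to a rotation. Higher moments can remove the rotation if the shocks are non-Gaussian and their dependence is restricted. Mean independence is an attractive restriction because it leaves room for shared volatility.

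Proposition 1 of Keweloh (2023) describes what the resulting moment conditions of order two to four identify. It asserts that they determine every skewed shock, that they determine the unskewed shocks with excess kurtosis if these are mutually independent, and that they determine the other shocks up to a rotation. Its proof works with cumulant tensors, Hessians of the associated polynomials and block matrices. It also imports three lemmas and parts of two proofs from Mesters and Zwiernik (2024).

Can the result be obtained by elementary means? It cannot be proved as printed, because its second and third statements are false. This study keeps the original hypotheses and moment conditions, proves the result in every case in which it is true, and determines those cases. The exceptions, which I call ties, are explicit equalities among fourth moments.

The proof compares one true shock $x$ with one candidate shock $y$ at a time. The coskewness conditions show at once that a skewed shock is correlated with only one candidate. The cokurtosis conditions give

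$$\rho\,(1-2\rho^2)\,\big(E[x^4]-E[y^4]\big)=0,\qquad \rho=E[xy].$$

A candidate can therefore load on a shock of different kurtosis only with weight $\pm1/\sqrt2$. Since the squared weights sum to one, very few possibilities remain.

Identification by skewness is well established, see Bonhomme and Robin (2009), Guay (2021), Mesters and Zwiernik (2024), or Jiang (2025). For fourth moments, I borrow from Mesters and Zwiernik (2024) the reading of the cokurtosis conditions as invariance under reflections. The closest work is Ribot, Seigal and Zwiernik (2025). They note that a $45^\circ$ rotation can preserve mean independence, and the identity above is a scalar form of the bivariate calculation in the proof of their Theorem 4.1. The contribution here is to apply that calculation to the plane spanned by any shock and any candidate. This needs no genericity assumption and yields the full list of exceptions.

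Section 2 sets out the model and the original claim. Section 3 presents the counterexamples and the corrected proposition, and Section 4 concludes. The proof is in Appendix A.

## 2 Overview: SVAR

Time indices play no role and are dropped. The reduced form shocks are $u=B_0\varepsilon$, where $B_0$ is an invertible $n\times n$ matrix. The structural shocks $\varepsilon_1,\dots,\varepsilon_n$ have unit variance and finite fourth moments, and they are mean independent: $E[\varepsilon_k\mid\varepsilon_{-k}]=0$ for all $k$.

An invertible matrix $B$ yields the innovations $e=B^{-1}u$. Call $B$ a *solution* if $E[ee']=I$ and

$$\text{a product of three or four innovations has mean zero whenever some innovation occurs in it exactly once.}\tag{1}$$

Products of three give the coskewness conditions and products of four give the cokurtosis conditions. These are the moment conditions of Keweloh (2023), which deliberately omit $E[e_i^2e_j^2]=1$. By mean independence, $B_0$ is a solution.

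Let $V$ be the space of linear combinations of the shocks, with inner product $E[xy]$. For a solution, $e=Q\varepsilon$ with $Q=(q_{ik})=B^{-1}B_0$ orthogonal. Shocks and innovations are thus two orthonormal bases of $V$.

A shock is *identified up to sign and permutation* if, for every solution, it equals an innovation up to sign. Its column of $B_0$ is then identified as well, because $B_0=E[u\varepsilon']$ and $B=E[ue']$. A group of shocks is *identified up to rotation* if, for every solution, some of the innovations form a basis of its span.

Write $\kappa(x)=E[x^4]-3$ for $x\in V$ of unit variance, and put $\kappa_k=\kappa(\varepsilon_k)$ and $c_{kl}=\operatorname{Cov}(\varepsilon_k^2,\varepsilon_l^2)$. Expanding $v=\sum_k v_k\varepsilon_k$ and applying (1) to the shocks gives

$$E[v^4]-3\big(E[v^2]\big)^2=\sum_k\kappa_kv_k^4+6\sum_{k<l}c_{kl}v_k^2v_l^2.\tag{2}$$

Let $G_1$ contain the skewed shocks, $G_2$ the unskewed shocks with $\kappa_k\ne0$, and $G_3$ the unskewed shocks with $\kappa_k=0$. Proposition 1 of Keweloh (2023) makes three claims.

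- **(K1)** The shocks in $G_1$ are identified up to sign and permutation.
- **(K2)** If the shocks in $G_2$ are mutually independent, they are identified up to sign and permutation.
- **(K3)** The remaining group $G_3$ is identified up to rotation. If it consists of one shock, that shock is identified.

## 3 Non-Gaussian SVAR

This section begins with two counterexamples and the geometry behind them. It then shows that they represent the only ways in which the claim can fail.

### 3.1 Intuition

Both examples use a simple fact. If the distribution of a vector is unchanged when the sign of any one component is flipped, then its components are mean independent and unskewed.

**Example 1.** Let $\varepsilon_1,\varepsilon_2$ be independent draws from a symmetric distribution with unit variance and non-zero excess kurtosis, such as a Laplace distribution. Set

$$e_1=\frac{\varepsilon_1+\varepsilon_2}{\sqrt2},\qquad e_2=\frac{\varepsilon_1-\varepsilon_2}{\sqrt2}.$$

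Replacing $(\varepsilon_1,\varepsilon_2)$ by $(\varepsilon_2,\varepsilon_1)$ flips only $e_2$, and replacing it by $(-\varepsilon_2,-\varepsilon_1)$ flips only $e_1$. Neither change affects the distribution, so $e$ satisfies all moment conditions. Hence (K2) fails even for fully independent shocks.

**Example 2.** Let $X_i=\sigma S_i$, where $S_1,S_2,S_3$ are independent fair signs and $\sigma>0$ is independent of them with $E[\sigma^2]=1$ and $E[\sigma^4]=\nu$. Set

$$\varepsilon=\Big(X_1,\ \frac{X_2+X_3}{\sqrt2},\ \frac{X_2-X_3}{\sqrt2}\Big)',\qquad e=\Big(X_2,\ \frac{X_1+X_3}{\sqrt2},\ \frac{X_1-X_3}{\sqrt2}\Big)'.$$

The distribution of $X$ is invariant under permutations and sign changes. Therefore $\varepsilon$ and $e$ have the same distribution, and that distribution is invariant under sign changes. The excess kurtoses of the shocks are $\nu-3$, $2\nu-3$ and $2\nu-3$.

Let $\sigma^2=1\pm1/\sqrt2$ with equal probabilities, so that $\nu=3/2$. Then $G_2=\{\varepsilon_1\}$ and the independence requirement holds trivially. Yet no innovation equals $\pm\varepsilon_1$, and only one lies in the span of $G_3=\{\varepsilon_2,\varepsilon_3\}$. Both (K2) and (K3) fail. No other identification method could help, since the two models are observationally equivalent.

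If instead $\sigma$ is the absolute value of a standard normal variable, then $\nu=3$. Now $\varepsilon_1$ is the only shock in $G_3$ and is not identified, while the two shocks in $G_2$ are dependent. The independence assumption of (K2) must therefore remain in force in (K3).

In both examples the fourth moments have an extra symmetry. Call $x\in V$ of unit variance a *mirror* if

$$E[x^3z]=E[xz^3]=0\quad\text{for all } z\in V \text{ orthogonal to } x.\tag{3}$$

For such $z$ and any real $a$,

$$E[(z+ax)^4]-E[(z-ax)^4]=8a^3E[x^3z]+8aE[xz^3].$$

So $x$ is a mirror exactly when the reflection $R_xv=v-2E[xv]\,x$ preserves $E[v^4]$ for all $v\in V$. The cokurtosis conditions say that each innovation is a mirror, and the task is to find the mirrors other than the shocks themselves.

### 3.2 Identification

A *tie* is a mirror $(\varepsilon_k+\eta)/\sqrt2$ with $\varepsilon_k\in G_2$ of one of the following two kinds. Each kind is equivalent to a set of moment equalities, in which $r$ ranges over all shocks not involved. Appendix B reads these off from (2).

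- A **tied pair** has $\eta=\varepsilon_l$ for another shock in $G_2$. It occurs exactly when
$$\kappa_k=\kappa_l,\qquad c_{kr}=c_{lr}.\tag{4}$$

- A **tied triple** has $\eta=(\varepsilon_l+\varepsilon_m)/\sqrt2$ for two distinct shocks in $G_3$. It occurs exactly when
$$c_{kl}=c_{km}=-\tfrac13\kappa_k,\qquad c_{lm}=\tfrac23\kappa_k,\qquad c_{kr}=c_{lr}=c_{mr}.\tag{5}$$

Example 1 is a tied pair, and Example 2 with $\nu=3/2$ is a tied triple.

**Proposition 1.** *In the model of Section 2:*

1. *The shocks in $G_1$ and their columns of $B_0$ are identified up to sign and permutation.*

*If, in addition, the shocks in $G_2$ are mutually independent:*

2. *The shocks in $G_2$ and their columns of $B_0$ are all identified up to sign and permutation if and only if there is no tie.*

3. *The group $G_3$ is identified up to rotation if and only if there is no tied triple. In particular, if $G_3$ consists of one shock, that shock and its column are identified up to sign and permutation.*

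*Proof.* See Appendix A.

For fully independent shocks, the proposition says that (K1) and (K3) are always true, and that (K2) is true exactly when the kurtoses within $G_2$ are distinct. More generally, (5) requires $c_{kl}c_{lm}<0$, so there is no tied triple if the squared shocks are non-negatively correlated. Every tie involves at least two unskewed shocks. The oil market application in Keweloh (2023) relies on three skewed shocks out of four and is therefore unaffected.

The two ties correspond to two steps of the original proof. One step infers $(A'x)_i=\pm x_i$ from the polynomial identity $\sum_i\kappa_ix_i^4=\sum_i\kappa_i(A'x)_i^4$, which overlooks permutations of shocks with equal kurtosis. The other treats the fourth cumulant tensor of all unskewed shocks as diagonal, which independence within $G_2$ does not imply.

Earlier fourth-moment results use distinctness assumptions. For independent shocks with distinct kurtoses, Cardoso (1989) recovers the shocks from the eigenvectors of $E[(e'e)ee']$. Mesters and Zwiernik (2024, Theorem 5.10) allow dependence and require the sums $\kappa_k+\sum_{l\ne k}c_{kl}$ to be distinct. Ribot, Seigal and Zwiernik (2025, Theorem 4.1) use fewer moment conditions and state distinct kurtoses as the criterion for uniqueness of the whole basis. Proposition 1 allows any number of shocks in $G_3$ and asks nothing of their dependence beyond mean independence.

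The original conclusion also survives in two modified forms. The first extends the local identification result of Lanne and Luoto (2021) to this setting. The second requires the innovations to obey the same independence assumption as the shocks, as in Comon (1994).

**Corollary 1.** *Let the shocks in $G_2$ be mutually independent. The conclusions of (K1)–(K3) hold*

*(a) among all solutions in a neighborhood of $B_0$, whether or not there are ties;*

*(b) among all solutions whose unskewed innovations with non-zero excess kurtosis are mutually independent, provided there is no tied triple.*

*Proof.* See Appendix B.

Example 2 shows that the proviso in (b) cannot be dropped.

## 4 Conclusion

Identification under mean independence reduces to two scalar identities, one for third moments and one for fourth moments. They prove the proposition of Keweloh (2023) wherever it is true and show that tied pairs and tied triples are its only exceptions. Skewed shocks are always identified. For unskewed shocks, independence and excess kurtosis alone do not make these moment conditions globally identifying.

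## Appendix A: Proof

### Statement 1

Fix a solution and let $i\ne j$. By (1), $E[e_ie_je_h]=0$ for every $h$. Since $\varepsilon_k=\sum_hq_{hk}e_h$, it follows that $E[e_ie_j\varepsilon_k]=0$. If $e_i$ and $e_j$ are instead expanded in the shocks, only the term in $\varepsilon_k^3$ can have non-zero mean. Hence

$$q_{ik}\,q_{jk}\,E[\varepsilon_k^3]=0.$$

If $\varepsilon_k$ is skewed, column $k$ of $Q$ therefore has only one non-zero entry, and $\varepsilon_k$ equals an innovation up to sign. ∎

### Three facts about mirrors

**(M1)** *An orthonormal basis $e$ of $V$ satisfies the cokurtosis conditions if and only if its elements are mirrors. In particular, shocks and innovations are mirrors.*

Put $x=e_i$ and $z=\sum_{j\ne i}a_je_j$ in (3). Both expressions are polynomials in the $a_j$. Their coefficients are positive multiples of $E[e_i^3e_j]$ and $E[e_ie_je_ke_l]$ with $j,k,l\ne i$. As $i$ varies, these are exactly the fourth moments in (1).

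**(M2)** *If $x$ and $y$ are mirrors, then $R_xy$ is a mirror with the same kurtosis as $y$. Taking $x$ to be a shock, one may change the signs of the coefficients of a mirror freely.*

The reflection along $R_xy$ is $R_xR_yR_x$, and each factor preserves fourth moments. This is the usual argument for root systems, see Humphreys (1990, Section 1.2).

**(M3)** *Two mirrors with different kurtoses have correlation $0$ or $\pm1/\sqrt2$.*

Let $\rho=E[xy]$ and apply (3) with $z=y-\rho x$. The first equation gives $E[x^3y]=\rho E[x^4]$, and by symmetry $E[xy^3]=\rho E[y^4]$. The second equation then reads

$$0=E[x(y-\rho x)^3]=\rho\,\big(E[y^4]-3E[x^2y^2]+2\rho^2E[x^4]\big).$$

Subtracting the same equation with $x$ and $y$ exchanged leaves $\rho(1-2\rho^2)\big(E[y^4]-E[x^4]\big)=0$.

### Statements 2 and 3

Assume that the shocks in $G_2$ are mutually independent. The main step is the following claim.

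> **(∗)** Up to the signs of its coefficients, every innovation is a shock, a combination of shocks in $G_3$, or a tie.

Let $y=\sum_kq_k\varepsilon_k$ be an innovation of neither of the first two kinds. By Statement 1 it is orthogonal to every skewed shock. So it involves at least two shocks, all unskewed, and at least one of them is in $G_2$. From here on only the mirror property of $y$ is used, so by (M2) we may take all $q_k\ge0$. Put $\lambda=\kappa(y)$.

*Step 1: some shock in $y$ has $\kappa_k\ne\lambda$.* Otherwise $\lambda\ne0$, and all shocks in $y$ belong to $G_2$ and are independent. Then (2) gives $\lambda=\lambda\sum_kq_k^4$, which is impossible because $\sum_kq_k^4<1$.

*Step 2: the form of $y$.* By (M3) this shock has $q_k=1/\sqrt2$. Thus $y=(\varepsilon_k+\eta)/\sqrt2$, where $\eta$ is a unit variance combination of the other shocks. Since $\eta=-R_y\varepsilon_k$, (M2) shows that $\eta$ is a mirror with $\kappa(\eta)=\kappa_k$.

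If $\eta$ is a single shock, the two shocks in $y$ have equal kurtosis. Both are then in $G_2$, and $y$ is a tied pair.

Otherwise every shock $\varepsilon_l$ in $\eta$ has $0<q_l<1/\sqrt2$, so $\kappa_l=\lambda$ by (M3). Hence $\kappa_l\ne\kappa(\eta)$, and (M3) shows that the coefficient of $\varepsilon_l$ in $\eta$ is $1/\sqrt2$. Therefore $\eta=(\varepsilon_l+\varepsilon_m)/\sqrt2$ with $\kappa_l=\kappa_m=\lambda$.

*Step 3: in this last case, $\lambda=0$.* If not, $\varepsilon_l$ and $\varepsilon_m$ are in $G_2$, and (2) gives $\kappa_k=\kappa(\eta)=\lambda/2\ne0$. All three shocks are then in $G_2$, and (2) gives $\lambda=\kappa_k/4+2\lambda/16=\lambda/4$, a contradiction. So $\varepsilon_l,\varepsilon_m\in G_3$ and $\varepsilon_k\in G_2$, and $y$ is a tied triple. This proves (∗).

*Sufficiency.* Each shock in $G_2$ enters some innovation. If there is no tie, (∗) forces that innovation to equal the shock up to sign. If there is no tied triple, (∗) shows that every innovation either lies in the span of $G_3$ or is orthogonal to it, so those lying in it form a basis of it. A tied triple needs two shocks in $G_3$, which gives the last sentence of Statement 3.

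*Necessity.* Let $y=(\varepsilon_k+\eta)/\sqrt2$ be a tie. In the basis of shocks, replace the shocks involved in $y$ by $(\varepsilon_k\pm\eta)/\sqrt2$, together with $(\varepsilon_l-\varepsilon_m)/\sqrt2$ in the case of a triple. This gives an orthonormal basis $e=Q\varepsilon$.

The new elements arise by sign changes from the mirrors $y$ and $\eta=-R_y\varepsilon_k$. By (M2) and (M1), the cokurtosis conditions hold. The coskewness conditions hold too, because $E[xvw]=\sum_rx_rv_rw_rE[\varepsilon_r^3]$ vanishes whenever one factor involves only unskewed shocks. Hence $B_0Q'$ is a solution.

None of its innovations equals $\pm\varepsilon_k$. In the case of a triple, the innovation $y$ is neither in the span of $G_3$ nor orthogonal to it, so no set of innovations is a basis of that span. ∎

## Appendix B: Ties

**Equations (4) and (5).** By (M2), $(\varepsilon_k+\eta)/\sqrt2$ is a mirror if and only if $(\varepsilon_k-\eta)/\sqrt2$ is. The reflection along the latter exchanges $\varepsilon_k$ and $\eta$ and fixes their orthogonal complement. A tie therefore means that this exchange preserves (2).

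For a pair, (2) must be symmetric in $v_k$ and $v_l$, which is (4).

For a triple, put $v_k=a$, $v_l=(s+d)/\sqrt2$ and $v_m=(s-d)/\sqrt2$, so that the exchange swaps $a$ and $s$. The terms of (2) involving these variables are

$$\kappa_ka^4+3a^2\big[c_{kl}(s+d)^2+c_{km}(s-d)^2\big]+\tfrac32c_{lm}(s^2-d^2)^2+3\sum_rv_r^2\big[2c_{kr}a^2+c_{lr}(s+d)^2+c_{mr}(s-d)^2\big].$$

This expression is even in $a$, so symmetry requires it to be even in $s$, that is, $c_{kl}=c_{km}$ and $c_{lr}=c_{mr}$. Symmetry then amounts to equal coefficients on $a^4$ and $s^4$, on $a^2d^2$ and $s^2d^2$, and on $a^2v_r^2$ and $s^2v_r^2$. These conditions read $\kappa_k=\tfrac32c_{lm}$, $6c_{kl}=-3c_{lm}$ and $c_{kr}=c_{lr}$, which is (5). ∎

**Proof of Corollary 1.** By the sufficiency argument in Appendix A, it is enough to show that no innovation is a tie up to signs.

(a) Near $B_0$, every diagonal entry of $Q$ exceeds $1/\sqrt2$, whereas no coefficient of a tie does.

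(b) Suppose that, up to sign, $y=(\varepsilon_k+\eta)/\sqrt2$ is an innovation, where $\eta=\pm\varepsilon_l$ and the two shocks form a tied pair. Column $k$ of $Q$ has unit length, so a second innovation $\tilde y$ involves $\varepsilon_k$. It is orthogonal to $y$ and hence differs from $\pm\varepsilon_k$. By (∗) it equals $(\varepsilon_k+\tilde\eta)/\sqrt2$ up to sign, with $\tilde\eta$ another shock up to sign, and orthogonality forces $\tilde\eta=-\eta$. Both innovations are unskewed with excess kurtosis $\kappa_k/2\ne0$, but

$$E[y^2\tilde y^2]=\tfrac14E\big[(\varepsilon_k^2-\varepsilon_l^2)^2\big]=1+\tfrac12\kappa_k\ne1.$$

They are therefore dependent, contrary to the assumption. ∎
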